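# A Sharp Limit on Speeding Up Multiagent Learning Through Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much expert advice can help agents who, as in the FRAME algorithm of Hines and Larson, take bounded steps and accept only those that lower the maximum regret. Suppose a fixed number $n\ge2$ of agents have utilities in $[0,1]$, and each may move by $\delta\in(0,1)$ in total variation per round. Let $q=1-\delta$ and $\theta=(q-q^n)/(1-q^n)$. For $\epsilon>\theta$, a computationally unbounded expert reaches an $\epsilon$-Nash equilibrium in a number of rounds independent of the game. For $\epsilon<\theta$, we construct games with $m$ actions in which every expert needs $2^{\Omega(m)}$ rounds from a suitable start, *even though every local minimum of regret is a Nash equilibrium*. For such games this is optimal up to the constant in the exponent. With FRAME's uniformly random start and resets, we obtain a lower bound of $2^{\Omega(m^{1/7})}$ with high probability.

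## 1. Introduction

Whether agents can learn a Nash equilibrium in a reasonable amount of time is a basic question in multiagent learning. Procedures based on random search converge in very general settings (see, for example, [7, 8]), but slowly. Hines and Larson [11] proposed a way of keeping such guarantees while gaining speed. In their algorithm, FRAME, agents may take advice from arbitrary *experts*. Two safeguards protect them from poor advice: a suggestion must lie in a bounded region around the current strategy, and it must lower the largest regret among the agents. Occasional random resets deal with local minima of regret.

In this paper we ask how fast the best possible expert can be. Our experts know the game, coordinate their advice, and have unlimited computing power. Any delay is therefore caused by the safeguards themselves.

We find a sharp threshold in the target accuracy. For a fixed number of agents and a fixed step size in total variation, any regret above the threshold can be reached in constantly many rounds. Below it, the worst case is exponential in the number of actions. This remains true when there is no local minimum to escape from, and when agents may move 99% of their probability in every round. The hard games are otherwise trivial, since one round of simultaneous best responses solves them exactly.

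Section 2 describes the setting. Section 3 discusses earlier work and establishes the threshold. Section 4 extends the lower bound to random starts and resets, and gives upper bounds. We conclude in Section 5. The construction behind our main lemma is in Appendix A.

## 2. Background

### 2.1 Stage Games

A stage game has $n\ge2$ agents. Agent $i$ has a finite action set and a utility function $u_i$ with values in $[0,1]$. A strategy $\sigma_i$ is a distribution over agent $i$'s actions, and $\sigma=(\sigma_i,\sigma_{-i})$ is a joint strategy. We measure distance in total variation:

$$\|\sigma_i-\sigma_i'\|=\tfrac12\sum_a|\sigma_i(a)-\sigma_i'(a)|,\qquad \|\sigma-\sigma'\|=\max_i\|\sigma_i-\sigma_i'\|.$$

### 2.2 Regret

Agent $i$'s regret is $r_i(\sigma)=\max_a u_i(a,\sigma_{-i})-u_i(\sigma)$, and $r(\sigma)=\max_i r_i(\sigma)$. The set of $\epsilon$-Nash equilibria is $\mathcal N_\epsilon=\{\sigma: r(\sigma)\le\epsilon\}$. If one agent moves a distance $t$, each regret changes by at most $2t$. Hence

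$$|r(\sigma)-r(\sigma')|\le 2n\|\sigma-\sigma'\|.\tag{1}$$

**Definition 1** *A trap is a local minimum of $r$, strict or not, at which $r>0$. A game with no trap is trap-free.*

We will sometimes replace an action by several identical copies. Merging the copies preserves regret and does not increase distances. Conversely, any move in the original game can be made in the new one, at the same distance, by keeping the proportions among copies fixed. Thus copying preserves trap-freeness.

### 2.3 Learning with Experts

FRAME starts from a uniformly random joint strategy. In each round, every agent obtains a candidate from its search region, either from an expert or at random. The agents adopt the candidates if $r$ decreases. They also draw a uniformly random joint strategy, and may reset to it if it has less than half the current regret. Adaptive-FRAME uses the same safeguards but chooses among several experts.

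**Definition 2** *A $\delta$-path is a sequence $\sigma^0,\dots,\sigma^T$ with $\|\sigma^{t+1}-\sigma^t\|\le\delta$ for all $t$. It is a $\delta$-descent if $r$ strictly decreases at each step. It has slack $\gamma$ if $r(\sigma^t)\le r(\sigma^0)+\gamma$ for all $t$.*

If the search regions have radius at most $\delta$, then the moves accepted between two resets form a $\delta$-descent, whichever experts are used. Throughout, $0<\delta<1$ and

$$q=1-\delta,\qquad \theta=\frac{q-q^n}{1-q^n}.$$

Constants, including those in asymptotic notation, may depend on $n$, $\delta$ and $\epsilon$.

## 3. The Threshold

In Section 3.1 we review what is known. We state our results in Section 3.2 and prove them in Sections 3.3 and 3.4.

### 3.1 Introduction

Hines and Larson show that with resets the regret tends to zero, and they study the rate experimentally [11]. For two agents, Tsaknakis and Spirakis [18] also descend on $r$. Their stationary points have regret at most $1/2$, and this value can occur (see [4]). As $\delta\to0$, our threshold tends to $1-1/n$, which is also the known guarantee for approximate equilibria of constant support [10]. These results do not bound the length of a descent from below.

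Earlier lower bounds on time leave our question open for three reasons.

1. Exponential bounds for learning dynamics concern particular update rules. A recent example is the $2^{\Omega(m\log m)}$ bound for follow-the-regularized-leader at inverse-polynomial accuracy [2]. An expert need not follow any such rule.
2. Communication bounds [3] apply to all uncoupled rules, but they are polynomial in $m$ for fixed $n$, and they do not constrain an expert who knows the game.
3. Objectives on which all improving paths are long are known in continuous and discrete optimization (see, for example, [12, 13]). There the objective is designed directly, and the moves are descending line segments or changes of one variable. We need the regret of a game, and a step may cross almost the whole strategy space.

Our construction borrows several tools. We iterate a folding map, as in Nesterov's Chebyshev–Rosenbrock functions [9, 12]. We simulate a circuit of truncated linear gates using geometrically decreasing weights, following Krentel [14] and Fearnley et al. [6]. We read bits several times so that few readings fail, as in [5], and we separate the parts of a path with an error-correcting code, as in [16]. Our contribution is to realize such a path in the regret of a game, all the way up to the threshold, without creating a trap anywhere.

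### 3.2 Theoretical Properties

Above the threshold, a good expert is fast.

**Proposition 1** *In every game, every $\sigma$ is within distance $\delta$ of some $\sigma'$ with*

$$r(\sigma')-\theta\le q^n\,(r(\sigma)-\theta).$$

*Consequently, for $\theta<\epsilon<1$, there is a $\delta$-descent from every start to $\mathcal N_\epsilon$ with at most $\lceil\frac1{n\delta}\ln\frac1{\epsilon-\theta}\rceil$ steps.*

**Proof:** See Section 3.3. □

Suppose FRAME's search regions contain the balls of radius $\delta$, and agent $i$ consults this expert with probability $p_i>0$. No round raises the regret, so the expected number of rounds is at most this bound divided by $\prod_i p_i$.

Our main result is that below the threshold no expert is fast.

**Proposition 2** *Let $0\le\epsilon<\theta$. There is a $c>0$ such that, for all large $m$, some game with $m$ actions per agent has the following properties.*

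1. *It is trap-free.*
2. *For some $\sigma^0$, every $\delta$-path from $\sigma^0$ to $\mathcal N_\epsilon$ with slack $c/m^3$ has at least $2^{cm}$ steps.*
3. *If all agents best respond to any joint strategy, the result is a Nash equilibrium.*

**Proof:** See Section 3.4. □

In words, the agents can always make progress, but they must do so exponentially many times, even if small increases in regret are tolerated. By the third property, the delay needs both safeguards. Without the bounded region one round suffices, and without the regret test $\lceil1/\delta\rceil$ rounds suffice.

FRAME permits any shape of search region, and the implementation in [11] uses cubes. A cube of half-width $d$ contains our ball of radius $d$ and lies in our ball of radius $md/2$. Our lower bounds therefore apply to cubes when $d\le2\delta/m$. In particular, for any $\epsilon<1-1/n$, Proposition 2 gives $2^{\Omega(1/d)}$ steps in games with $\Theta(1/d)$ actions.

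#### 3.2.1 Example

| | work | quit |
|---|---|---|
| **work** | $1-\rho,\ 1-\rho$ | $0,\ 1$ |
| **quit** | $1,\ 0$ | $1,\ 1$ |

Figure 1: The source of the threshold, shown for two agents.

Suppose each agent can work or quit. Compared with quitting, working costs $\rho$ if all others work, and costs 1 otherwise. If agent $i$ works with probability $w_i$ and $w=\max_iw_i$, then

$$r=w-(1-\rho)\prod_jw_j\ \ge\ w-(1-\rho)w^n.$$

The right side is concave in $w$ and equals $\rho$ at $w=1$. At $w=q$ it is at least $\rho$ exactly when $\rho\le\theta$. So for $0<\rho\le\theta$, no $\delta$-descent leaves the joint strategy in which everyone works.

This game has a trap. We will remove it by splitting "work" into many actions, which form a long, gently sloping corridor. Quitting becomes possible only far along the corridor.

### 3.3 Proof of Proposition 1

**Proof:** The functions $\hat\sigma\mapsto u_i(q\sigma+\delta\hat\sigma)$ are the expected utilities of a finite game. Let $\hat\sigma$ be a Nash equilibrium of that game and let $\sigma'=q\sigma+\delta\hat\sigma$. Then $\|\sigma'-\sigma\|\le\delta$, and $\hat\sigma_i$ is a best response to $\sigma'_{-i}$. Therefore $r_i(\sigma')=q\,r_i(\sigma_i,\sigma'_{-i})$.

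The distribution $\sigma'_{-i}$ is a mixture that gives weight $q^{n-1}$ to $\sigma_{-i}$. Against the remainder, no deviation gains more than 1. Thus

$$r_i(\sigma')\le q\left(q^{n-1}r(\sigma)+1-q^{n-1}\right)=q^nr(\sigma)+(1-q^n)\theta.$$

This step lowers the regret whenever $r(\sigma)>\theta$. The bound on the number of steps follows from $q^n\le e^{-n\delta}$. □

### 3.4 Proof of Proposition 2

We first describe the corridor as a constrained minimization problem.

**Definition 3** *A maze gives each agent $i$ a finite set $S_i$ of symbols and a finite set of constraints $\ell:S_i\to[-1,1]$, extended linearly to distributions. A state $(x,\alpha)$ gives each agent a distribution $x_i$ on $S_i$ and a number $\alpha_i\in[0,1]$. The maze has a cost $g(x,\alpha)\in[0,1]$, which is affine in each pair $(x_i,\alpha_i)$ when the other pairs are fixed.*

*Agent $i$'s violation $v_i$ is the largest of $0$ and its constraint values $\ell(x_i)$. A state is feasible if every $v_i=0$.*

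**Lemma 1** *For each $\xi\in(0,1)$ there is a $c_1\in(0,1)$ with the following property. Let $k\ge2$, $\zeta=c_1/k$, $h=c_1/k^2$ and $0<\tau\le h$. Then there is a maze with $O(k)$ symbols and constraints, uniformly in $\tau$, such that:*

- *(M1) Each agent has a distribution $x_i^\circ$ at which all its constraints are at most $-\zeta$.*
- *(M2) In every feasible state with $\alpha\ne0$, some agent $i$ can lower the cost by a unilateral change that preserves feasibility and does not raise $\alpha_i$.*
- *(M3) There is a feasible starting state with every $\alpha_i=1$ and with cost at most $\tau$.*
- *(M4) Call a state low if $g\le h$ and every $v_i\le h$. Each low state has an integer position, which is $0$ for the starting state. If the position is below $2^{k-1}$, then every $\alpha_i\ge1-\xi$. If two low states have $\|x_1-x_1'\|\le1-\xi$, then their positions differ by at most $2$.*

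**Proof:** See Appendix A. □

**The parameters.** Fix $\rho\in(\epsilon,\theta)$. The inequality $\rho<\theta$ is equivalent to $\rho(1-q)<(1-\rho)(q-q^n)$. By continuity, we can choose $q_0\in(0,q)$ and $\beta\in(0,1-\rho)$ with

$$\kappa=\beta\,\frac{q_0-q_0^n}{1-q_0}-\rho>0.$$

Let $\xi=(q-q_0)/3$, take $\zeta$ and $h$ from Lemma 1, and set

$$\nu=\frac{1-\rho-\beta}{n+1},\quad \mu=\frac{\nu\rho^2}{16n^2},\quad \lambda=\frac{\rho\mu\zeta}{4n},\quad \gamma=\frac{\min\{\kappa\xi,\ q_0^n\lambda h\}}{2n}.$$

Then $\lambda\le\mu\le\nu$ and $\gamma=\Theta(k^{-3})$. We use the maze with $\tau=\gamma$.

**The game.** Each agent has $O(k)$ actions, of three kinds.

- It may *quit*, for utility $0$.
- It may *audit* one constraint $\ell$ of another agent. If all other agents work, it receives $\mu$ times the value of $\ell$ at that agent's symbol. Otherwise it receives $0$.
- It may *work*, by choosing a symbol and a flag in $\{0,1\}$. It then pays $\rho$, plus $\nu$ for each auditing agent. It pays a further $\beta$ if its flag is 1 and some other agent does not work. If everyone works, the chosen symbols and flags form a state, and it also pays $\lambda g$.

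All utilities lie in $[\mu-1,\mu]$, so adding a constant puts them in $[0,1]$.

Given $\sigma$, let $w_i$ and $f_i$ be the probabilities that agent $i$ works and audits. Let $x_i$ be the distribution of its symbol and $\alpha_i$ the mean of its flag, conditional on working. These are chosen arbitrarily if $w_i=0$. Put

$$\pi_i=\prod_{j\ne i}w_j,\qquad \pi=w_i\pi_i,\qquad \psi_i=\max_{j\ne i}v_j.$$

Working is strictly worse than quitting, so a best response earns $\mu\pi_i\psi_i$. Therefore

$$r_i=w_i\Big[\rho+\beta\alpha_i(1-\pi_i)+\nu\sum_{j\ne i}f_j\Big]+\lambda\pi\,g(x,\alpha)+\mu\pi_iQ_i,\tag{2}$$

where $Q_i=\psi_i-\sum_\ell\sigma_i(\text{audit }\ell)\,\ell(x)$. We have $w_i\psi_i\le Q_i\le2$, so every term of (2) is nonnegative.

**Lemma 2** *The game is trap-free.*

**Proof:** Suppose $r=r(\sigma)>0$, and call agent $i$ *active* if $r_i=r$. By continuity, it suffices to find arbitrarily small moves that lower the regret of every active agent. Below, $t>0$ is small and rates are right derivatives at $t=0$.

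*Case 1: $w_i\alpha_i(1-n\pi_i)\ge0$ for all $i$.* Every agent moves a fraction $t$ of its work probability to quitting. This leaves $x,\alpha,f$ and $Q$ unchanged. The quantity $w_i\alpha_i(1-\pi_i)$ changes at rate $-w_i\alpha_i(1-n\pi_i)\le0$, so no term of (2) has a positive rate. For an active agent with $w_i>0$, the term $w_i\rho$ has a negative rate. For one with $w_i=0$, the regret $\mu\pi_iQ_i$ changes at rate $-(n-1)r$.

In the remaining cases, some $i$ has $w_i\alpha_i>0$ and $\pi_i>1/n$. Hence every $w_j>0$, $\alpha\ne0$ and $r>\rho/n$.

*Case 2: some $f_j>0$.* By (2), $r_i\le w_i+2\mu$, so each active agent has $w_i\ge\rho/(2n)$. Agent $j$ first moves probability $t$ from an audit to quitting. This raises $r_j$ by at most $\mu t$, and lowers every other active regret by at least $\nu\rho t/(2n)$.

Agent $j$ then mixes in a best response with weight $t'=\nu\rho t/(8n)$. The other regrets rise by at most $2t'$, so the other active agents still gain. Agent $j$'s regret ends at no more than

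$$(r+\mu t)(1-t')\le r+\mu t-\frac{\nu\rho^2t}{8n^2}<r.$$

*Case 3: nobody audits, and some $v_j>0$.* Now $Q_i=\psi_i$. Every agent $l$ with $v_l>0$ replaces $x_l$ by $(1-t)x_l+tx_l^\circ$, keeping $\alpha_l$ fixed. By (M1), each positive violation falls at rate at least $\zeta$. Thus $\psi_i$ falls at rate at least $\zeta$ for $i\ne j$, and $\psi_j$ does not rise. The cost $g$ rises at rate at most $n$.

At the same time, agent $j$ moves a fraction $\mu\zeta t/2$ of its work probability to quitting. By (2),

$$\dot r_i\le\pi_i\left(\tfrac12\mu\zeta+n\lambda-\mu\zeta\right)<0\quad(i\ne j),\qquad \dot r_j\le w_j\left(n\lambda-\tfrac12\rho\mu\zeta\right)<0.$$

*Case 4: nobody audits, and the state is feasible.* The agent given by (M2) mixes its improving choice into its conditional work distribution with weight $t$. The state stays feasible, no $\alpha_i$ rises, and $g$ falls. Since $\pi>0$, every regret falls. □

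The next lemma shows that the obstacle of Section 3.2.1 is still present while the flags are mostly 1.

**Lemma 3** *If $w_i\alpha_i\ge q_0$ for all $i$, then*

$$n(r(\sigma)-\rho)\ \ge\ \kappa\sum_i(1-w_i)+q_0^n\lambda\Big(g+\max_iv_i\Big).$$

**Proof:** When all $w_j\in[q_0,1]$,

$$1-\pi_i\ge\frac{1-q_0^{n-1}}{(n-1)(1-q_0)}\sum_{j\ne i}(1-w_j).$$

Indeed, both sides are affine in each $w_j$, so it is enough to check the corners. If $l$ of the $n-1$ variables equal $q_0$ and the rest equal 1, the inequality reads $1-q_0^l\ge\frac{l}{n-1}(1-q_0^{n-1})$. This holds by concavity in $l$.

Now sum (2) over $i$. The terms in $\rho$ and $\beta$ contribute at least $n\rho+\kappa\sum_i(1-w_i)$. The terms in $\lambda$ and $\mu$ contribute at least $\pi(\lambda g+\mu\sum_i\psi_i)$. Finally, $\pi\ge q_0^n$, $\mu\ge\lambda$ and $\sum_i\psi_i\ge\max_iv_i$. □

We can now finish the proof of Proposition 2.

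**Proof:** Property 1 is Lemma 2. For Property 3, best responses never involve working, and (2) vanishes when nobody works.

For Property 2, let $\sigma^0$ have everyone work according to the starting state, so that $\rho\le r(\sigma^0)\le\rho+\gamma$. Take a $\delta$-path from $\sigma^0$ with slack $\gamma$. We claim that for every $t\le2^{k-2}$:

- $r(\sigma^t)\ge\rho$, and every $w_i^t\ge1-\xi$;
- the state of $\sigma^t$ is low and has position at most $2t$.

This is true at $t=0$. Suppose it is true at some $t<2^{k-2}$. By (M4), each agent works with flag 1 with probability at least $1-2\xi$. After one step, that probability is at least $q-2\xi\ge q_0$, so Lemma 3 applies to $\sigma^{t+1}$.

The right side in Lemma 3 is nonnegative, so $r(\sigma^{t+1})\ge\rho$. The left side is at most $2n\gamma$. By the choice of $\gamma$, every $w_i^{t+1}\ge1-\xi$ and the new state is low. Conditioning on work moves each of $\sigma_1^t$ and $\sigma_1^{t+1}$ by at most $\xi$, so

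$$\|x_1^{t+1}-x_1^t\|\le\delta+2\xi\le1-\xi.$$

By (M4), the position rises by at most 2, which proves the claim.

Since $\rho>\epsilon$, reaching $\mathcal N_\epsilon$ takes more than $2^{k-2}$ steps. The game has at most $Ck$ actions per agent for a constant $C$. Take $k=\lfloor m/C\rfloor$ and copy actions until each agent has exactly $m$. □

## 4. Extensions

### 4.1 Random Starts and Resets

Proposition 2 chooses the start and does not allow resets. Its slack lets us remove both restrictions, at the price of a smaller exponent.

**Proposition 3** *Let $0\le\epsilon<\theta$. There is a $c>0$ such that, for all large $m$, some trap-free game with $m$ actions per agent has the following property. Run FRAME or adaptive-FRAME with any experts, any reset probability, and search regions of total variation radius at most $\delta$. With probability at least $1-2^{-cm^{1/7}}$, the agents do not reach $\mathcal N_\epsilon$ in the first $2^{cm^{1/7}}$ rounds.*

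**Proof:** Take the game of Section 3.4 with $k=\lfloor c'm^{1/7}\rfloor$, for a small constant $c'$. Give each action $a$ of agent $i$ at least $1+\lfloor(m-Ck)\sigma_i^0(a)\rfloor$ copies, with $m$ copies in all. The proportions of copies are then within distance $Ck/m$ of $\sigma_i^0$.

Under a uniformly random strategy, the probability given to a set of $l$ copies, $0<l<m$, is distributed as the $l$-th smallest of $m-1$ independent uniform numbers in $[0,1]$. By Hoeffding's inequality, it exceeds $l/m+t$ with probability at most $e^{-2(m-1)t^2}$.

Put $t=\gamma/(4n)=\Theta(k^{-3})$, and take a union bound over the at most $n2^{Ck}$ sets of original actions. If $c'$ is small enough, a uniformly random joint strategy is, after merging copies, within $\gamma/(2n)$ of $\sigma^0$ except with probability $4^{-k}$. So with probability at least $1-2^{-k}$, this holds for all of the first $2^{k-2}$ uniform draws.

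On that event, consider any round $T<2^{k-2}$. List $\sigma^0$, then the most recently adopted uniform draw, then the moves accepted since. By (1), after merging copies this is a $\delta$-path with slack $\gamma$. It has at most $2^{k-2}$ steps, so by Section 3.4 it does not end in $\mathcal N_\epsilon$. □

### 4.2 Upper Bounds

Two standard arguments, packing and the sampling method of [15], show how little room is left in Proposition 2.

**Proposition 4** *Consider a trap-free game with at most $m\ge2$ actions per agent. From every start there is a $\delta$-descent to a Nash equilibrium with at most $2(1+1/\delta)^{nm}$ steps. For $0<\gamma<1$, there is also a $\delta$-path to a Nash equilibrium with slack $\gamma$ and $\exp(O(\gamma^{-2}\log^2m))$ steps.*

**Proof:** Suppose no descent from the start reaches an equilibrium. Let $r^*$ be the infimum of $r$ over the reachable joint strategies, attained at a point $\sigma^*$ of their closure. If $r^*=0$, then $\sigma^*$ itself is reachable. Otherwise some point within $\delta/2$ of $\sigma^*$ has regret below $r^*$, and that point is reachable. Either way we have a contradiction.

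In a shortest descent to an equilibrium, nonconsecutive points are more than $\delta$ apart. The balls of radius $\delta/2$ around the even-numbered points are therefore disjoint. They lie in a ball of radius $(1+\delta)/2$ around the origin, in a normed space of dimension at most $nm$. Comparing volumes gives the first bound.

For the second, fix $\sigma$ and let $\hat\sigma_i$ be the empirical distribution of $K$ independent samples from $\sigma_i$. Consider the $2^n$ joint strategies in which each agent uses either $\sigma_i$ or $\hat\sigma_i$. At each of them, the gain from a given pure deviation has mean equal to its value at $\sigma$, and one sample affects it by at most $2/K$. By McDiarmid's inequality, it exceeds its mean by $\gamma$ with probability at most $e^{-\gamma^2K/(2n)}$.

Hence for some $K=O(\gamma^{-2}\log m)$ we can fix a *label* $\hat\sigma$ for which none of these events occurs. By multilinearity, $r\le r(\sigma)+\gamma$ on the whole segment from $\sigma$ to $\hat\sigma$.

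Label the points of a descent in this way. From the current point, travel through its label to the last point with the same label, and then take the next step of the descent. Each of the at most $m^{nK}$ labels is used at most once, and costs at most $2\lceil1/\delta\rceil+1$ steps. □

In words, below the threshold the worst-case length of a shortest descent in trap-free games is $2^{\Theta(m)}$. Moreover, no $2^{\Omega(m)}$ bound can tolerate slack of larger order than $(\log m)/\sqrt m$.

## 5. Conclusion

We set out to find how far experts can speed up learning under FRAME's safeguards. For a fixed number of agents and steps of size $\delta$ in total variation, we showed the following.

- Above $\theta$, constantly many rounds suffice in every game, given an expert able to solve an auxiliary game.
- Below $\theta$, the shortest descent has worst-case length $2^{\Theta(m)}$ among trap-free games.
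- Below $\theta$, uniformly random starts and resets still leave a lower bound of $2^{\Omega(m^{1/7})}$ in trap-free games.

Several questions remain. We have not treated $\epsilon=\theta$, and we do not expect the exponent $1/7$ to be optimal. Our games use exponentially small payoff differences, and it would be interesting to know whether trap-free examples can avoid them. Finally, we do not know whether the quasi-polynomial bound of Proposition 4 is tight for small constant slack.

## Appendix A. Constructing the Maze

Here we prove Lemma 1. We first build a circuit that runs through $2^k$ codewords as its input falls from 1 to 0, and then turn it into a maze. Let $R=\lceil90/\xi\rceil$, $\eta=1/R$ and $W=8R$.

We use the following result, in which all message lengths are obtained by padding.

**Theorem 1 (Spielman [17])** *There is a $c_0>0$ such that, for every $k$, some Boolean circuit with $O(k)$ gates of fan-in two maps $\{0,1\}^k$ to words of length $O(k)$, and the images of distinct inputs differ in at least a fraction $c_0$ of their coordinates.*

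### A.1 A Counter

Write $[t]=\min\{1,\max\{0,t\}\}$. A *circuit* has an input $s$ and gates $z_1,\dots,z_N$. Gate $j$ is meant to equal $[L_j]$, where $L_j$ is an affine function of $s$ and earlier gates. The absolute values of the coefficients of $L_j$, including its constant term, sum to at most $W$. An *$e$-evaluation* is an assignment of real values such that every error $e_j=|z_j-[L_j]|$ is at most $e$.

**Lemma 4** *There is a circuit with $N=O(k)$ gates, together with $Rk$ tuples of gates of a constant length $J$, called blocks, such that every $e$-evaluation with $e\le1/15$ has an integer position, and:*

1. *The exact evaluation at $s=1$ has position $0$.*
2. *If the position is below $2^{k-1}$, then $s\ge1/4$.*
3. *If two $e$-evaluations have positions differing by at least $3$, then at least $(R-3)k$ blocks contain a gate that is within $e$ of $0$ in one evaluation and within $e$ of $1$ in the other.*

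**Proof:** The circuit has three layers.

*Dials.* Let $d_1=[1-s]$. Using three gates each time, compute $d_2,\dots,d_k$ by

$$d_{i+1}=F(d_i),\qquad F(d)=\big[\,[5d-1]-[5d-3]\,\big].$$

In an $e$-evaluation, $|d_{i+1}-F(d_i)|\le3e\le1/5$. Let $b_i=1$ if $d_i>1/2$, and $b_i=0$ otherwise. The *rank* of a word $b$ is the integer whose $i$-th binary digit, from the left, is $b_1\oplus\dots\oplus b_i$. This is its index in the reflected Gray code. We define the position to be the rank of $b$.

At $s=1$ all exact dials are 0, which gives Property 1. A position below $2^{k-1}$ means $d_1\le1/2$, so $s\ge1/2-e$. This gives Property 2.

Call dial $i$ *turning* if $d_i\in[2/5,3/5]$. The function $F$ is 1 on that interval and 0 outside $(1/5,4/5)$. So if dial $i$ is turning, then $d_{i+1}\ge4/5$ and all later dials are at most $1/5$. It follows that at most one dial is turning. Flipping its bit exchanges the endings $01\dots1$ and $10\dots0$ of the rank (or just the last digit if $i=k$), and so changes the rank by 1.

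*Readers.* For $t=1,\dots,R$, reader $t$ consists of the $k$ gates $[R(5d_i-2)-t+1]$. Call it *clean* if all these intended values are 0 or 1. For a dial that is not turning, the intended value is $b_i$. For a turning dial, it is fractional for at most one $t$. Thus at least $R-1$ readers are clean. The gates of a clean reader are within $e$ of a binary word whose rank is within 1 of the position.

*Encoders.* Apply a copy of the circuit of Theorem 1 to each reader. We build it from NAND gates, implemented as $[5-3z-3z']$. If $z$ and $z'$ are within $1/15$ of bits, this expression is exactly their NAND. By induction, the outputs for a clean reader are within $e$ of the correct codeword.

We amplify the distance by grouping coordinates, as in [1]. Choose $k$ independent, uniformly random $J$-tuples of coordinates. Two given codewords agree on at least $k/R$ of the tuples with probability at most $2^k(1-c_0)^{Jk/R}$. For a large constant $J$ this is below $4^{-k}$, so some choice of tuples works for all pairs. These tuples, in each of the $R$ encoders, are the blocks.

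Given two evaluations, at least $R-2$ readers are clean in both. If the positions differ by at least 3, each such reader holds different words in the two evaluations. This yields at least $(R-2)(1-1/R)k\ge(R-3)k$ blocks, as required. □

### A.2 The Maze

For each gate define three convex functions, one for each piece of the truncation:

$$D_{j0}=z_j+2\max\{0,L_j\},\quad D_{j1}=|z_j-L_j|,\quad D_{j2}=1-z_j+2\max\{0,1-L_j\}.$$

They have the following properties.

- **(D1)** If $0\le z_j\le1+t$ with $t\ge0$, then $e_j\le D_{jb}+2t$ for every $b$.
- **(D2)** If $0\le z_j\le1$, then $\min_bD_{jb}=e_j$. If also $e_j>0$, then moving $z_j$ toward $[L_j]$ lowers every minimal $D_{jb}$ at unit rate.

Property (D1) is the triangle inequality, applied through $0$, $[z_j]$ and $1$ respectively. For (D2), $D_{j0}$, $D_{j1}$ or $D_{j2}$ equals $e_j$ according as $L_j\le0$, $0\le L_j\le1$ or $L_j\ge1$. Moreover, $D_{j0}>D_{j1}$ when $L_j>0$, and $D_{j2}>D_{j1}$ when $L_j<1$. So $D_{j0}$ is minimal only if $[L_j]=0$, and $D_{j2}$ only if $[L_j]=1$. Finally, $[L_j]$ always lies between $z_j$ and $L_j$.

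**Agent 1** holds the circuit. It has $V=4N+1$ variables, namely $s$, the $z_j$, and penalties $p_{jb}$ for $b=0,1,2$. Let $P=2W+5$. Each variable has its own symbol, and its value is $RPV$ times the probability of that symbol. Put

$$\omega_j=\tau(20W)^{-j},\qquad \Phi_j(t)=\max\{\omega_jt,\ t-\eta\}.$$

The *core constraints* are

$$s\le1,\qquad z_j\le1,\qquad \Phi_j(D_{jb})\le p_{jb}\le P.$$

These amount to $O(N)$ linear inequalities. When $s$ and all $z_j$ lie in $[0,1]$, we have $0\le\Phi_j(D_{jb})\le P-2$.

Agent 1 also has a *display symbol* $(B,a)$ for each block $B=(j_1,\dots,j_J)$ and each $a\in\{0,1\}^J$. Let $X_{B,l,b}$ be $Rk$ times the probability of the set $\{(B,a):a_l=b\}$. The *display constraints* are

$$X_{B,l,1}\ge(1-2\eta)z_{j_l},\qquad X_{B,l,0}\ge(1-2\eta)(1-z_{j_l}).$$

Any nonnegative values satisfying the core constraints come from a feasible distribution. To see this, note that the variables use probability at most $\eta$. Assign probability $1-2\eta$ by choosing $B$ uniformly and the bits $a_l$ independently with means $z_{j_l}$. Spread the remainder, which is at least $\eta$, uniformly over the display symbols. Every display constraint then holds with margin $\eta/2$. We may therefore describe agent 1's moves by its variables alone.

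**Agent 2** selects a piece for each gate. Its symbols are the pairs $(j,b)$ and one spare symbol. With $y_{jb}=2Nx_2(j,b)$, its constraints are $1\le\sum_by_{jb}\le2$ for each $j$. Every other agent has one symbol and no constraints.

**The cost**, before scaling, is

$$H=\sum_{j,b}\Big(y_{jb}+\frac{\omega_j}{10}\Big)p_{jb}+\tau\Big(s+\sum_i\alpha_i\Big)+s\sum_{i\ge2}(1-\alpha_i)+\alpha_2(1-\alpha_1).\tag{3}$$

It is affine in each agent's pair, and all its terms are nonnegative in every state.

In every state, agent 1's variables sum to at most $RPV$ and agent 2's to at most $2N$. So there is a constant $C_1\ge P+n+1$, independent of $k$ and $\tau$, such that $H\le C_1k^2$ and each constraint, written as an affine function that must be nonpositive, has absolute value at most $C_1k$. We divide by these two bounds to obtain the maze, and set $c_1=\eta/(2C_1)$. There are $O(k)$ symbols and constraints.

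### A.3 Proof of Lemma 1

**Proof:** We check the four properties using the unscaled quantities.

*(M1).* Take $s=z_j=0$, $p_{jb}=P-1$ and $y_{jb}=1/2$. Every constraint holds with margin at least $\eta/2$, which becomes $\zeta$ after scaling.

*(M2).* Suppose a feasible state has no improving change of the permitted kind. We show that $\alpha=0$.

Each $p_{jb}$ has a positive coefficient in (3), so $p_{jb}=\Phi_j(D_{jb})$. Agent 2 cannot gain by shifting weight within a gate, and $\Phi_j$ is strictly increasing. Hence $y_{jb}>0$ only if $D_{jb}=e_j$.

Suppose some gate has $e_j\ge\eta$, and let $j$ be the last such gate. Move $z_j$ a small distance $t$ toward $[L_j]$, and reset every penalty to its least feasible value. The terms of earlier gates do not change. The slopes of $\Phi_j$ lie between $\omega_j$ and 1, so by (D2) the term of gate $j$ falls by at least

$$\omega_jt-\tfrac3{10}\omega_jt=\tfrac7{10}\omega_jt.$$

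For a later gate $l$, each $D_{lb}$ changes by at most $2Wt$. Those with $y_{lb}>0$ stay below $\eta$, where $\Phi_l$ has slope $\omega_l$. Thus the term of gate $l$ rises by at most $(2+\frac3{10})\,\omega_l\cdot2Wt\le5W\omega_lt$. In total, the later terms rise by at most

$$5Wt\sum_{l>j}\omega_l\le\frac{5W}{20W-1}\,\omega_jt\le\tfrac13\omega_jt.\tag{4}$$

The move lowers $H$, a contradiction. So every $e_j<\eta$.

If $s>0$, lower it by a small $t$ and reset the penalties. This saves at least $\tau t$, while by (4) with $j=0$ the gate terms rise by at most $\tau t/3$. Hence $s=0$. Now each $\alpha_i$ with $i\ge2$ has coefficient at least $\tau$ in (3), so it is 0. Then $\alpha_1$ has coefficient $\tau$, so it is 0 as well.

*(M3).* Take the exact evaluation at $s=1$, the least feasible penalties, and every $\alpha_i=1$. For each $j$, put $y_{jb}=1$ for one $b$ with $D_{jb}=0$, and $y_{jb}=0$ for the others. Then $H\le(P+n+1)\tau$, so $g\le\tau$.

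*(M4).* In a low state, $H\le\eta$ and no constraint is violated by more than $\eta$. For each $j$ we have $\sum_by_{jb}\ge1/2$, so some $p_{jb}\le2\eta$, and for that $b$ we have $D_{jb}\le4\eta$. By (D1), the variables form a $6\eta$-evaluation. Since $6\eta\le1/15$, Lemma 4 assigns a position, which is 0 for the starting state.

If the position is below $2^{k-1}$, then $s\ge1/4$. By (3), $1-\alpha_i\le4\eta$ for $i\ge2$. In particular $\alpha_2\ge1/2$, so $1-\alpha_1\le2\eta$. Both bounds are at most $\xi$.

Finally, suppose two low states have positions differing by at least 3. In each block given by Lemma 4, pick an index $l$ whose gate is within $6\eta$ of a bit $b$ in the first state and of $1-b$ in the second. Let $U$ collect the symbols $(B,a)$ of these blocks with $a_l=b$, and let $U'$ collect those with $a_l=1-b$. The two sets are disjoint. By the display constraints, both $x_1(U)$ and $x_1'(U')$ are at least

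$$(1-3\eta)\big((1-2\eta)(1-6\eta)-\eta\big)\ge1-12\eta.$$

Therefore $\|x_1-x_1'\|\ge x_1(U)-x_1'(U)\ge1-24\eta>1-\xi$. □
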